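\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\defeq}{\triangleq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\title{On the Slowest Decay of the Compound Information Rate Function and the Third-Order Terms It Produces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information of a discrete memoryless channel falls at least quadratically in the distance $t$ from the capacity-achieving inputs. We determine what is left of this property when one input must serve $K\geq2$ channels. The slowest possible decay is $t^{2^K}/\log^{2^K-2}(1/t)$, and it is $t^{2^K}$ for channels with positive transition probabilities. For the maximal error criterion and positive information variances, we deduce worst-case bounds of sharp order on the error of the normal approximation, which can be as large as $\sqrt n/\log n$ already for $K=2$. For finite compound channels with positive transition probabilities and positive capacity, the third-order term is either $O(\log n)$ or of order $n^\beta$, and we find all exponents $\beta$ that occur. For error probability below $1/2$ they are all the rationals in $(0,1/2)$. Above $1/2$ they are exactly those rationals in $(0,1/2)$ whose orbit under doubling modulo one avoids $(0,\beta)$.
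\end{abstract}

%***********************************************************
\section{Background}
A compound channel with $K$ states is a list $W_1,\dots,W_K$ of discrete memoryless channels (DMCs) from a finite set $\set X$ to a finite set $\set Y$. For $p\in\set P(\set X)$, let $pW_k$ be the output distribution in state $k$, let $I_k(p)$ be the mutual information in nats, and let
\begin{equation}
V_k(p)\defeq\sum_x p(x)\Var_{Y\sim W_k(\cdot|x)}\left[\log\frac{W_k(Y|x)}{pW_k(Y)}\right].
\end{equation}
The \emph{compound information rate function} is $J\defeq\min_kI_k$, and its maximum $C$ is the capacity~\cite{bbt}. We write $\Pi$ for the compact convex set of maximizers and $p^\Pi$ for the Euclidean projection of $p$ onto $\Pi$.

State $k$ is \emph{smooth at $p$} if $pW_k$ is positive on every output that $W_k$ can produce. The channel is \emph{regular} if every state is smooth at every point of $\Pi$. This holds if all members of $\Pi$ have full support, and also if the channel is \emph{positive}, meaning that $W_k(y|x)>0$ for all $k,x,y$. Implied constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ may depend on the channel and on the error probability.

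For $K=1$ one has $C-J(p)\geq\alpha\norm{p-p^\Pi}^2$ near $\Pi$ for some $\alpha>0$. This is the step that makes the remainder logarithmic in the normal approximation of~\cite{strassen,ppv}. Cao and Tomamichel~\cite{ct} gave a complete proof and extended the inequality to inputs constrained to a polytope. Our first theorem shows exactly how far it extends to several channels.

\begin{theorem}\label{thm:decay}
Let $L(t)\defeq\log(1/t)$. For every compound channel with $K$ states there are $\alpha,\mu>0$ such that
\begin{equation}\label{eq:decay}
J(p)\leq C-\alpha\,\phi(t),\qquad \phi(t)\defeq t^{2^K}/L(t)^{2^K-2},
\end{equation}
whenever $0<t=\norm{p-p^\Pi}\leq\mu$. For regular channels this also holds with $L\equiv1$. Both versions are sharp for every $K\geq2$: some channel, positive in the second case, has $C-J(p)=O(\phi(t))$ along a sequence of inputs with $t\downarrow0$.
\end{theorem}

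Slow decay is visible in the size of optimal codes. Fix $\eps\in(0,1)$. Let $M^*(n,\eps)$ be the largest size of a code of length $n$ whose error probability is at most $\eps$ for every message and every state. In all statements on coding we assume
\begin{equation}\label{eq:V}
V_k(p)>0\quad\text{for all $k$ and all $p\in\Pi$}.
\end{equation}
This is automatic for a positive channel with $C>0$, since there $V_k(p)=0$ forces $I_k(p)=0$. Put $b_k\defeq\Phi^{-1}(\eps)\sqrt{V_k}$, where $\Phi$ is the standard normal distribution function. For a distribution $\lambda$ on the states put $I_\lambda\defeq\sum_k\lambda_kI_k$. The set $\Lambda\defeq\{\lambda\mid\max_pI_\lambda(p)=C\}$ is nonempty by the minimax theorem. We define the \emph{third-order term} $R_n$ by
\begin{equation}\label{eq:R}
\log M^*(n,\eps)=nC+\sqrt n\,B+R_n,\qquad B\defeq\max_{p\in\Pi}\min_{\lambda\in\Lambda}\sum_k\lambda_kb_k(p).
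\end{equation}
The expression for $B$ is the usual one for the derivative of the value of a perturbed concave program~\cite{bs}. Our subject is $R_n$.

\begin{theorem}\label{thm:worst}
Let $K\geq2$ and $\beta_K\defeq(2^{K-1}-1)/(2^K-1)$. Every channel with $K$ states that satisfies~\eqref{eq:V} has
\begin{equation}\label{eq:general}
-O(\sqrt n/\log n)\leq R_n\leq O\big((n\log^2n)^{\beta_K}\big).
\end{equation}
If the channel is also regular, then
\begin{equation}\label{eq:regular}
-O(\log n)\leq R_n\leq O(n^{\beta_K}).
\end{equation}
For every $K\geq2$ and $\eps\neq1/2$, each side of~\eqref{eq:general} is attained up to a constant factor by some channel satisfying~\eqref{eq:V}, and the right side of~\eqref{eq:regular} by a positive one.
\end{theorem}

The extreme exponents are thus $1/3,\,3/7,\,7/15,\dots$. Our main result lists all exponents.

\begin{theorem}\label{thm:spectrum}
Fix $\eps\neq1/2$. For every regular channel that satisfies~\eqref{eq:V}, either $R_n=O(\log n)$, or $R_n=(c+o(1))n^\beta$ with $c,\beta>0$. Over all such channels, with any finite alphabets and number of states, the exponents $\beta$ that occur are exactly
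\begin{enumerate}
\item all rationals in $(0,1/2)$, if $\eps<1/2$;
\item the rationals $\beta\in(0,1/2)$ with $(2^j\beta\bmod1)\notin(0,\beta)$ for every integer $j\geq0$, if $\eps>1/2$.
\end{enumerate}
Each of these exponents occurs for a positive channel.
\end{theorem}

For instance, $2/5$ and the rationals strictly between $1/4$ and $1/3$ occur when $\eps<1/2$, and none of them occurs when $\eps>1/2$. The condition in 2) is familiar from expanding circle maps with a hole~\cite{urbanski}.

The closest earlier work is that of Polyanskiy~\cite{compound}. He found the dispersion of compound DMCs under regularity assumptions, and showed by an example with a remainder of order $n^{1/4}$ that the third-order term need not be logarithmic. Lemma~\ref{lem:coding} below follows his reduction of the coding problem to a max-min problem. Nakibo\u{g}lu and Cheng~\cite{nc} gave explicit decay constants for one channel, and showed that quadratic decay can fail with infinitely many constraints or inputs. Song and Fang~\cite[Prop.~A.1]{sf} obtained a remainder of order at least $n^{1/3}$ for a quantum channel with positive dispersion, by trading a quartic loss of information against a linear change of variance. We use the same kind of trade.

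The mechanism behind the exponent $2^K$ comes from optimization. Error bounds that lose a square root at each reduction step, and chains $\xi_{k-1}\geq\xi_k^2$ showing that this loss is real, are known for convex quadratic and semidefinite systems~\cite{wp,sturm}. We build such chains from channels and close them into cycles through the variances, which brings in binary expansions. The two cases of Theorem~\ref{thm:spectrum} differ because $v\mapsto\Phi^{-1}(\eps)\sqrt v$ is concave for $\eps>1/2$ and convex for $\eps<1/2$. In the convex case it can cancel the curvature of the entropy to any prescribed order.

%***********************************************************
\section{Bounds for all channels}\label{sec:bounds}
This section proves the inequalities in Theorems~\ref{thm:decay} and~\ref{thm:worst}. For regular channels, $L$ may be read as $1$ throughout. There are three steps.
\begin{enumerate}
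\item Apply the constrained theorem of~\cite{ct} repeatedly. Each application turns at least one state into linear constraints, at the price of a square root and a logarithm (Lemma~\ref{lem:error}).
\item Express $R_n$ through a perturbation of the max-min problem that defines $C$ (Lemma~\ref{lem:coding}).
\item Bound the perturbed problem from above by step 1), and from below by linear programming duality.
\end{enumerate}

We use two published results. By~\cite[Theorem~3]{ct}, if $I$ is the information rate function of a DMC and $P\subset\set P(\set X)$ is a polytope, then every $p\in P$ with $I(p)\geq\max_PI-\delta$ lies within $O(\sqrt\delta)$ of a maximizer of $I$ on $P$. By Hoffman's bound~\cite{hoffman}, the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation.

We also need some elementary facts. If $q$ is a distribution with $\supp pW_k\subset\supp q$, then
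\begin{equation}\label{eq:topsoe}
I_k(p)=\sum_xp(x)D(W_k(\cdot|x)\Vert q)-D(pW_k\Vert q).
\end{equation}
If $k$ is smooth at $p^\star$ and $q=p^\star W_k$, then $I_k$ and $V_k$ are real analytic near $p^\star$, and there
\begin{equation}\label{eq:linearV}
V_k(p)=v_k(p)+O(\norm{pW_k-q}),\qquad v_k(p)\defeq\sum_xp(x)\Var_{Y\sim W_k(\cdot|x)}\left[\log\frac{W_k(Y|x)}{q(Y)}\right].
\end{equation}
Without any smoothness, $\norm{p-p'}\leq\delta$ implies
\begin{equation}\label{eq:modulus}
\abs{I_k(p)-I_k(p')}=O(\delta\log\tfrac1\delta),\qquad\abs{V_k(p)-V_k(p')}=O(\delta\log^2\tfrac1\delta).
\end{equation}
Indeed, $I_k$ and $V_k$ are linear combinations of terms in which $p(x)$ multiplies at most one, respectively two, factors $\log pW_k(y)$ with $pW_k(y)\gtrsim p(x)$. If $p(x)\leq2\delta$, such a term is itself of the stated size at both points. Otherwise its gradient between $p$ and $p'$ is $O(\log\frac1\delta)$, respectively $O(\log^2\frac1\delta)$.

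Put $\omega_j(\delta)\defeq L(\delta)\big(\delta/L(\delta)^2\big)^{2^{-j}}$, so that $\omega_1(\delta)=\sqrt\delta$.

\begin{lemma}\label{lem:error}
Let $P\subset\set P(\set X)$ be a polytope and $\set K$ a set of $j\geq1$ states such that $\Pi=\{p\in P\mid I_k(p)\geq C\ \forall k\in\set K\}$. Then $\norm{p-p^\Pi}=O(\omega_j(\delta))$ as $\delta\downarrow0$, uniformly over the $p\in P$ that satisfy one of the following.
\begin{enumerate}
\item[(a)] $I_k(p)\geq C-\delta$ for all $k\in\set K$.
\item[(b)] $I_k(p)\geq C-\sqrt\delta$ for all $k\in\set K$, and $I_\lambda(p)\geq C-\delta$, where $\lambda\in\set P(\set K)$ is fixed and $\max_PI_\lambda=C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$, and first reduce (a) to (b). If some $\bar p\in P$ has $I_k(\bar p)>C$ for all $k\in\set K$, then by concavity a move of length $O(\delta)$ from $p$ towards $\bar p$ ends in $\Pi$. Otherwise $\max_P\min_{k\in\set K}I_k=C$, and the minimax theorem supplies a $\lambda$ for which (a) implies (b).

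Assume (b). The function $I_\lambda$ is the information rate function of the DMC that outputs $(k,y)$ with probability $\lambda_kW_k(y|x)$. Let $P'\supset\Pi$ be its set of maximizers on $P$. By~\cite{ct}, $p$ is within $O(\sqrt\delta)$ of some $p'\in P'$.

Let $k\in\supp\lambda$. By strict concavity of the entropy, all members of $P'$ have the same output distribution $q_k$ in state $k$. Since $-u\log u$ has infinite slope at $0$, $q_k$ is positive on every output that can be produced from $P$. Hence $\ell_k(p)\defeq\sum_xp(x)D(W_k(\cdot|x)\Vert q_k)$ is finite and linear on $P$. By~\eqref{eq:topsoe}, $\ell_k\geq I_k$ on $P$, with equality on $P'$. Moreover, $P'$ is cut out of $P$ by the linear equations $pW_k=q_k$ for $k\in\supp\lambda$ and $\sum_k\lambda_k\ell_k(p)=C$. Therefore
\begin{equation}
P''\defeq\{\tilde p\in P'\mid\ell_k(\tilde p)\geq C\ \forall k\in\supp\lambda\}
\end{equation}
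is a polytope, and $\Pi=\{\tilde p\in P''\mid I_k(\tilde p)\geq C\ \forall k\in\set K\setminus\supp\lambda\}$. As $\ell_k(p')\geq\ell_k(p)-O(\sqrt\delta)\geq C-O(\sqrt\delta)$, Hoffman's bound gives $p''\in P''$ with $\norm{p-p''}=O(\sqrt\delta)$.

If $\supp\lambda=\set K$, we are done. Otherwise the remaining states satisfy $I_k(p'')\geq C-c\sqrt\delta L(\delta)$ for a constant $c$. In general this is~\eqref{eq:modulus}. In the regular case it holds with $L\equiv1$, because $p$ approaches $\Pi$ as $\delta\downarrow0$ by compactness, and every $I_k$ is Lipschitz near $\Pi$. Now apply (a) to $P''$ and the at most $j-1$ remaining states, and note that $\omega_{j-1}(c\sqrt\delta L(\delta))\asymp\omega_j(\delta)$.
\end{proof}

\begin{proof}[Proof of the bound in Theorem~\ref{thm:decay}]
We show that for each $\lambda\in\Lambda$ there is $\alpha>0$ with
\begin{equation}\label{eq:augmented}
C-I_\lambda(p)+(C-J(p))^2\geq\alpha\,\phi(t)
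\end{equation}
for all small $t=\norm{p-p^\Pi}$. If this fails at $p$, then Lemma~\ref{lem:error}(b) applies with $P=\set P(\set X)$ and $\delta=\alpha\phi(t)$. For small $t$ we have $L(\delta)\leq2^{K+1}L(t)$, so $\omega_K(\delta)\leq2^{K+1}\alpha^{2^{-K}}t$. This contradicts $t=O(\omega_K(\delta))$ if $\alpha$ is small enough. Near $\Pi$, the left side of~\eqref{eq:augmented} is at most $2(C-J(p))$, which gives~\eqref{eq:decay}.
\end{proof}

For small $\tau>0$, define the \emph{score} of state $k$ and the best common score by
\begin{equation}\label{eq:score}
\Sigma_k(p)\defeq I_k(p)+\tau b_k(p)-C-\tau B,\qquad s(\tau)\defeq\max_p\min_k\Sigma_k(p).
\end{equation}
The $b_k$ are bounded, so every maximizer has $C-J(p)=O(\tau)$ and approaches $\Pi$ as $\tau\downarrow0$.

\begin{lemma}\label{lem:coding}
Under~\eqref{eq:V}, $R_n=n\,s(n^{-1/2})+O(\log n)$.
\end{lemma}
\begin{proof}
Write $\Gamma\defeq\max_p\min_k[nI_k(p)+\sqrt n\,b_k(p)]$. We must show that $\log M^*=\Gamma+O(\log n)$. If a word $x^n$ of type $p$ is sent in state $k$, then $S_k\defeq\sum_i\log\frac{W_k(Y_i|x_i)}{pW_k(Y_i)}$ has mean $nI_k(p)$ and variance $nV_k(p)$. The third absolute moments of its terms sum to $O(n)$, since $u\log^3u$ is bounded on $(0,1]$. By~\eqref{eq:V} and the Berry--Esseen theorem, there are a neighborhood $U$ of $\Pi$ and a constant $c$ such that, for $p\in U$ and large $n$,
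\begin{equation}\label{eq:BE}
\begin{aligned}
\Pr[S_k\leq nI_k(p)+\sqrt n\,b_k(p)+c]&\geq\eps+n^{-1/2},\\
\Pr[S_k\leq nI_k(p)+\sqrt n\,b_k(p)-c]&\leq\eps-n^{-1/2}.
\end{aligned}
\end{equation}

For the converse, pass to a subcode of one type $p$, losing a factor of at most $(n+1)^{\abs{\set X}}$. Some state $k$ has $\Pr[S_k\leq\Gamma+c]\geq\eps+n^{-1/2}$. For $p\in U$ this is~\eqref{eq:BE}. For $p\notin U$ it follows from Chebyshev's inequality, as $J(p)$ is then bounded away from $C$. Each decoding set therefore has measure at least $n^{-1/2}e^{-\Gamma-c}$ under $(pW_k)^n$, and these sets are disjoint.

For achievability, take a type $p$ within $O(1/n)$ of a maximizer. By~\eqref{eq:modulus} and~\eqref{eq:BE}, some $\Gamma'=\Gamma-O(\log n)$ has $\Pr[S_k\leq\Gamma']\leq\eps-n^{-1/2}$ for all $k$. Draw $2M$ codewords independently and uniformly from the type class. Say that $x^n$ \emph{passes} if $W_j^n(y^n|x^n)>e^{\Gamma'}(pW_j)^n(y^n)$ for some $j$, and decode to the passing codeword when it is unique. By Markov's inequality, for any fixed $y^n$ a random codeword passes with probability at most $K(n+1)^{\abs{\set X}}e^{-\Gamma'}$.

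For each message, sum over the states the probability that another codeword passes. The mean of this sum is at most $2MK^2(n+1)^{\abs{\set X}}e^{-\Gamma'}$, which is at most $\frac12n^{-1/2}$ for some $M$ with $\log M=\Gamma-O(\log n)$. Hence in some codebook the sum is at most $n^{-1/2}$ for at least $M$ messages. Keeping these gives the required code.
\end{proof}

\begin{proof}[Proof of the bounds in Theorem~\ref{thm:worst}]
Fix $p^\star\in\Pi$. Let $\set K_0$ be the set of states that are smooth at $p^\star$ and have $I_k(p^\star)=C$, and put $D_{kx}\defeq D(W_k(\cdot|x)\Vert p^\star W_k)$. A distribution $\lambda$ belongs to $\Lambda$ exactly when $p^\star$ maximizes $I_\lambda$ with value $C$. The Kuhn--Tucker conditions for capacity then give
\begin{equation}\label{eq:Lambda}
\Lambda=\Big\{\lambda\in\set P(\set K_0)\ \Big|\ \sum_k\lambda_k(D_{kx}-C)\leq0\ \ \forall x\Big\}.
\end{equation}
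Thus $\Lambda$ is a polytope. Since $p^\star$ was arbitrary, every state used by $\Lambda$ is smooth on all of $\Pi$, and its $b_k$ is Lipschitz near $\Pi$.

For the upper bound, let $p$ attain $s(\tau)$ and put $t=\norm{p-p^\Pi}$. Choose a vertex $\lambda$ of $\Lambda$ with $\sum_k\lambda_kb_k(p^\Pi)\leq B$. There are finitely many vertices, so~\eqref{eq:augmented} holds for all of them with one $\alpha$. Averaging the scores with $\lambda$ and using $C-J(p)=O(\tau)$, we get
\begin{equation}
s(\tau)\leq I_\lambda(p)-C+c\tau t\leq O(\tau^2)+c\tau t-\alpha\phi(t).
\end{equation}
If $t\leq\tau$ or $\alpha\phi(t)\geq c\tau t$, the right side is at most $O(\tau^2)$. Otherwise $t^{2^K-1}=O(\tau L(\tau)^{2^K-2})$. In all cases
\begin{equation}\label{eq:upper}
s(\tau)\leq O(\tau t_*),\qquad t_*\defeq\big(\tau L(\tau)^{2^K-2}\big)^{1/(2^K-1)}=\tau\,\big(L(\tau)/\tau\big)^{2\beta_K}.
\end{equation}

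For the lower bound, let $p^\star$ attain the maximum in the definition of $B$. Linear programming duality applied to~\eqref{eq:Lambda} gives numbers $\nu_x\geq0$ with
\begin{equation}
b_k(p^\star)+\sum_x\nu_x(D_{kx}-C)\geq B\qquad\forall k\in\set K_0.
\end{equation}
Let $1_x$ be the point mass at $x$ and $p_{\rm u}$ the uniform distribution. For $0\leq\sigma\leq\tau$ consider the input
\begin{equation}\label{eq:trial}
p=p^\star+\tau\sum_x\nu_x(1_x-p^\star)+\sigma(p_{\rm u}-p^\star).
\end{equation}
For $k\in\set K_0$, the derivative of $I_k$ at $p^\star$ along $1_x-p^\star$ is $D_{kx}-C$, so $\Sigma_k(p)\geq-O(\tau^2+\sigma)$. States with $I_k(p^\star)>C$ have positive score for small $\tau$. A regular channel has no other states, and $\sigma=0$ gives $s(\tau)\geq-O(\tau^2)$.

In general, each remaining state has an output $y$ with $p^\star W_k(y)=0$ and $pW_k(y)\gtrsim\sigma$. Its contribution to the output entropy gives $\Sigma_k(p)\geq c\sigma\log(1/\sigma)-c'\tau$, with $c,c'>0$ independent of $\sigma$. This is nonnegative for $\sigma=(c'/c)\tau/\log(1/\tau)$ and small $\tau$. Hence $s(\tau)\geq-O(\tau/\log(1/\tau))$. Lemma~\ref{lem:coding} turns these estimates into~\eqref{eq:general} and~\eqref{eq:regular}.
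\end{proof}

%***********************************************************
\section{Positive channels with a prescribed exponent}\label{sec:positive}
From now on $\eps\neq1/2$. In this section $\set X=\set A\times\mathbb Z_3$, where $\set A$ is the vertex set of a small cube centered at the origin of a Euclidean space. For an input distribution on pairs $(a,g)$, let $\xi$ be the mean of $a$. Call the input \emph{balanced} if $g$ is uniform and independent of $a$. Every point of the cube is the mean of a balanced input. Put
\begin{equation}
d(y)\defeq\tfrac14\big[(1+y)\log(1+y)+(1-y)\log(1-y)\big]=\sum_{j=2,4,\dots}\frac{y^j}{2j(j-1)},
\end{equation}
so that $y^2/4\leq d(y)\leq y^2/2$. The next lemma lets us prescribe the score of a state.

\begin{lemma}\label{lem:block}
There are absolute constants $C_0,V_0>0$ and $\eta\in(0,1/2)$ with the following property, where $\kappa\defeq\Phi^{-1}(\eps)\sqrt{V_0}$. For any affine functions $\ell,m,v$ bounded in absolute value by $\eta$ on $\set A$, there is a positive DMC with five outputs such that every input satisfies
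\begin{align}
I&\leq C_0+\ell(\xi)-d(m(\xi)),\label{eq:blockI}\\
I+\tau b-C_0-\tau\kappa&\leq\ell(\xi)-d(m(\xi))+\kappa\tau\big(\sqrt{1+v(\xi)}-1\big)+O(\tau\abs{m(\xi)}+\tau^2).\label{eq:blockS}
\end{align}
Both hold with equality for balanced inputs.
\end{lemma}
\begin{proof}
For a positive distribution $N$ on $\mathbb Z_3$, let
\[
\Psi(N)\defeq\tfrac12\sum_iN(i)\big(\log 3N(i),\ \log^23N(i)\big)\in\mathbb R^2 .
\]
Fix $N_0$ with three distinct entries. The vectors $1$, $\log3N_0+1$ and $\log^23N_0+2\log3N_0$ in $\mathbb R^3$ are independent, by the Vandermonde determinant. So $\Psi$ has rank two at $N_0$, and its image contains a neighborhood of $\Psi(N_0)$. Define $C_0,V_0$ by $\Psi(N_0)=(C_0,V_0+C_0^2)$. They are positive, being half a nonzero divergence and the variance of a nonconstant variable.

On input $(a,g)$ the channel tosses a fair coin. It outputs either $g+Z\in\mathbb Z_3$ with $Z\sim N_a$, or a random sign with mean $m(a)$. Let $q$ give mass $1/6$ to each element of $\mathbb Z_3$ and $1/4$ to each sign. The first two moments of $\log(W(Y|a,g)/q(Y))$ are $\Psi(N_a)$ plus an $O(\eta)$ term that depends only on $m(a)$. For small $\eta$ we can therefore choose $N_a$ so that the mean is $C_0+\ell(a)$ and the variance is $V_0(1+v(a))$.

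We have $D(pW\Vert q)=d(m(\xi))+\Delta$, where $\Delta\geq0$ is half the divergence of the law of $g+Z$ from the uniform one. It vanishes for balanced inputs. By~\eqref{eq:topsoe}, $I=C_0+\ell(\xi)-d(m(\xi))-\Delta$. For a positive channel~\eqref{eq:linearV} holds on the whole simplex, so Pinsker's inequality gives $V=V_0(1+v(\xi))+O(\abs{m(\xi)}+\sqrt\Delta)$. Finally, $O(\tau\sqrt\Delta)-\Delta\leq O(\tau^2)$.
\end{proof}

We now specify states by triples $(\ell,m,v)$, always taking the cube small enough for the lemma to apply. We compute scores with $(C_0,\kappa)$ in place of $(C,B)$. In each example the best common score will turn out to be $o(\tau)$. This implies $C=C_0$, hence~\eqref{eq:V}, and then $B=\kappa$ because Section~\ref{sec:bounds} gives $s(\tau)=o(\tau)$. So these scores are the ones in~\eqref{eq:score}.

Let $T(e)\defeq2e\bmod1$, and let $E\subset(0,1)$ be a finite set with $T(E)\subset E\cup\{0\}$. Introduce a coordinate $\xi_e$ and a state for each $e\in E$, with
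\begin{equation}\label{eq:orbit}
(\ell,m,v)=\begin{cases}(\xi_{Te},\ \xi_e,\ 0)&\text{if }e<1/2,\\ (0,\ \xi_e,\ \sgn(\kappa)\,\xi_{Te})&\text{if }e\geq1/2,\end{cases}
\end{equation}
where $\xi_0$ stands for the constant $\eta$.

\begin{lemma}\label{lem:orbit}
For the states~\eqref{eq:orbit} and small $\tau$, the following hold.
\begin{enumerate}
\item[(a)] If $\rho>0$ is a small constant, a balanced input with $\xi_e=\rho\tau^e$ for all $e\in E$ has $\Sigma_e\gtrsim\tau^{2e}$ for all $e\in E$.
\item[(b)] An input with $\Sigma_e\geq0$ for all $e\in E$ has $\xi_e=O(\tau^e)$ and $\Sigma_e=O(\tau^{2e})$ for all $e\in E$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases of~\eqref{eq:orbit}, $\ell+\kappa\tau(\sqrt{1+v}-1)$ equals $\tau^{\lfloor2e\rfloor}\xi_{Te}$ times a factor between two positive constants. Also $O(\tau\abs{\xi_e})\leq\xi_e^2/8+O(\tau^2)$, and $\lfloor2e\rfloor+Te=2e<2$. In (a) we thus get $\Sigma_e\geq(c\rho-\rho^2)\tau^{2e}-O(\tau^2)$ with $c>0$ independent of $\rho$. In (b), put $M=\max_{e\in E}\abs{\xi_e}\tau^{-e}$. Then
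\begin{equation}
0\leq\Sigma_e\leq c'(M+1)\tau^{2e}-\xi_e^2/8\qquad\forall e\in E.
\end{equation}
Hence $M^2\leq8c'(M+1)$, so $M$ is bounded, and both claims follow.
\end{proof}

\begin{proof}[Proof of existence in Theorem~\ref{thm:spectrum}, case 2)]
Let $E$ be the set of nonzero points in the $T$-orbit of $1-\beta$. It is finite because $\beta$ is rational. The condition on $\beta$ says precisely that $\max E=1-\beta$. By Lemma~\ref{lem:orbit}, $s(\tau)\asymp\tau^{2(1-\beta)}$, so $R_n\asymp n^\beta$.
\end{proof}

\begin{proof}[Proof of sharpness in Theorems~\ref{thm:decay} and~\ref{thm:worst} for regular channels]
The last construction works for every $\eps\neq1/2$. For $\beta=\beta_K$, the set $E$ consists of the $K$ points $e_k=2^{K-k}/(2^K-1)$, so we obtain $K$ states with $R_n\asymp n^{\beta_K}$.

For the same channel,~\eqref{eq:blockI} reads $I_1\leq C-d(\xi_{e_1})$ and $I_k\leq C+\xi_{e_{k-1}}-d(\xi_{e_k})$ for $k\geq2$. By induction on $k$, $\xi=0$ on $\Pi$. A balanced input with $\xi_{e_k}=t^{2^{K-k}}$ is therefore at distance $\gtrsim t$ from $\Pi$, and it has $J\geq C-t^{2^K}$.
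\end{proof}

To reach the other rationals we imitate $d$ by square roots. Let $f(y)\defeq2-\sqrt{1+y}-\sqrt{1-y}$ and $\psi_A(u)\defeq A(\sqrt{1+2u/A}-1)$.

\begin{lemma}\label{lem:tangent}
For every integer $r\geq1$ there are $A,\zeta>0$ and finitely many $a_i>0$ and $c_i\in(0,1)$ such that
\begin{equation}\label{eq:tangent}
\sum_ia_if(c_iy)=\psi_A(d(y))+\zeta y^{2r}+O(y^{2r+2})\qquad(y\to0).
\end{equation}
\end{lemma}
\begin{proof}
For even $j\geq2$, the coefficient of $y^j$ in $f$ is $\Gamma(j-\frac12)/(\sqrt\pi\,j!)$. Also $\int_0^1c^{j-2}(1-c)^{-1/2}\,\mathrm dc=\sqrt\pi\,\Gamma(j-1)/\Gamma(j-\frac12)$. Comparing coefficients gives
\begin{equation}\label{eq:mixture}
d(y)=\int_0^1f(cy)\,\frac{\mathrm dc}{2c^2\sqrt{1-c}}.
\end{equation}
Call the vector of coefficients of $y^2,y^4,\dots,y^{2r}$ the \emph{jet} of a function. Let $\set C\subset\mathbb R^r$ be the convex cone generated by the jets of $f(cy)$ for $0<c<1$. The jet of $d$ is an interior point of $\set C$. Otherwise a nonzero linear functional would be nonnegative on $\set C$ and nonpositive at the jet of $d$. Its value at the jet of $f(cy)$ would be a nonzero polynomial in $c$ that is nonnegative on $(0,1)$, which contradicts~\eqref{eq:mixture}.

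The jet of $\psi_A(d(y))+\zeta y^{2r}$ tends to that of $d$ as $A\to\infty$ and $\zeta\to0$, so it lies in $\set C$ for suitable $A,\zeta>0$. All the functions are even and vanish at $0$, and~\eqref{eq:tangent} follows.
\end{proof}

\begin{proof}[Proof of existence in Theorem~\ref{thm:spectrum}, case 1)]
Here $\kappa<0$. Put $\gamma=1-2\beta\in(0,1)$. Choose integers $h\geq0$ and $j\geq2$ such that $r\defeq\gamma2^h(2^j-1)$ is an integer and $1/(2^j-1)\leq\gamma$. This is possible because every odd number divides $2^j-1$ for infinitely many $j$. Let $E$ be the $T$-orbit of $e_0\defeq2^{-h-1}/(2^j-1)$. Then
\begin{equation}\label{eq:choice}
2re_0=\gamma,\qquad2\max E=1+\frac1{2^j-1}\leq1+\gamma.
\end{equation}
Take the states~\eqref{eq:orbit} and write $y=\xi_{e_0}$. With the numbers from Lemma~\ref{lem:tangent}, add coordinates $u$ and $w_{i\pm}$, and add the states
\begin{equation}
\ast:\ (u,\,y,\,0),\qquad i\pm:\ (w_{i\pm},\,0,\,\pm c_iy),\qquad\diamond:\ \Big(-\frac1A\sum_ia_i(w_{i+}+w_{i-}),\ 0,\ \frac{2u}A\Big).
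\end{equation}
The coordinates $w_{i\pm}$ cancel in the weighted sum of scores $S\defeq A\Sigma_\diamond+\sum_ia_i(\Sigma_{i+}+\Sigma_{i-})$. By~\eqref{eq:blockS} and~\eqref{eq:tangent},
\begin{equation}\label{eq:S}
S\leq\abs\kappa\tau\big[\psi_A(d(y))-\psi_A(u)+\zeta y^{2r}+O(y^{2r+2})\big]+O(\tau^2),
\end{equation}
with equality for balanced inputs.

Consider a balanced input with $\xi_e=\rho\tau^e$ and $u=d(y)+\tau$. By Lemma~\ref{lem:orbit}(a) and~\eqref{eq:choice}, every $\Sigma_e\gtrsim\tau^{1+\gamma}$. Further, $\Sigma_\ast=\tau-o(\tau)$. Since $y^{2r}\asymp\tau^\gamma\gg\tau$, equation~\eqref{eq:S} gives $S\asymp\tau^{1+\gamma}$. Choose each $w_{i\pm}=O(\tau)$ so that $\Sigma_{i\pm}=S/(A+2\sum_ia_i)+O(\tau^2)$. Then $\Sigma_\diamond$ has the same value up to $O(\tau^2)$. Thus $s(\tau)\gtrsim\tau^{1+\gamma}$.

In particular, all scores are nonnegative at a maximizer. There Lemma~\ref{lem:orbit}(b) gives $y=O(\tau^{e_0})$, and $\Sigma_\ast\geq0$ gives $u\geq d(y)-O(\tau)$. As $\psi_A$ is increasing, and Lipschitz near $0$, inequality~\eqref{eq:S} yields $S=O(\tau^{1+\gamma})$. Hence $s(\tau)\asymp\tau^{1+\gamma}$, and $R_n\asymp n^{(1-\gamma)/2}=n^\beta$.
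\end{proof}

%***********************************************************
\section{No other exponents occur}\label{sec:necessity}
We use the following facts from~\cite{vdd}. Call a function \emph{subanalytic} if its graph can be defined by a first-order formula over the real field from analytic functions restricted to compact boxes. A bounded subanalytic function of $\tau>0$ either vanishes for all small $\tau$, or equals $(c+o(1))\tau^\theta$ with $c\neq0$ and rational $\theta\geq0$.

\begin{proof}[Completion of the proof of Theorem~\ref{thm:spectrum}]
By regularity and~\eqref{eq:V}, finitely many compact boxes on which all $I_k$ and $b_k$ are analytic cover a neighborhood of $\Pi$. For small $\tau$ they contain all maximizers in~\eqref{eq:score}. So $s(\tau)$ and the lexicographically least maximizer $p(\tau)$ are subanalytic. By Section~\ref{sec:bounds}, $-O(\tau^2)\leq s(\tau)\leq o(\tau)$. Hence either $s(\tau)=O(\tau^2)$, or $s(\tau)=(c+o(1))\tau^{\theta^\star}$ with $c>0$ and rational $\theta^\star\in(1,2)$. By Lemma~\ref{lem:coding} this is the stated dichotomy, with $\beta=1-\theta^\star/2$. It remains to prove the doubling condition when $\eps>1/2$.

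First we replace the scores by concave quadratics. The limit $p^\star\defeq\lim_{\tau\downarrow0}p(\tau)$ lies in $\Pi$. For every $\lambda\in\Lambda$ we have $s(\tau)\leq\tau(\sum_k\lambda_kb_k(p(\tau))-B)$, so $p^\star$ attains the maximum defining $B$. Write inputs as $p^\star+h$ with $h\in H$, where $H$ is a small polytope neighborhood of $0$ in $\set P(\set X)-p^\star$. Apply~\eqref{eq:topsoe} and~\eqref{eq:linearV} with $q=p^\star W_k$. The divergence subtracted in~\eqref{eq:topsoe} is $\asymp\norm{hW_k}_\infty^2$. Since $\Phi^{-1}(\eps)>0$, the function $\Phi^{-1}(\eps)\sqrt{v_k(p^\star)+v_k(h)}$ lies below its linearization by an amount $\asymp v_k(h)^2$. The error $O(\tau\norm{hW_k})$ is absorbed by half of the divergence and $O(\tau^2)$. Thus, for some $c_1,c_2>0$,
\begin{equation}\label{eq:model}
\begin{gathered}
A_k(h)-c_2Q_k(h)-O(\tau^2)\leq\Sigma_k(p^\star+h)\leq A_k(h)-c_1Q_k(h)+O(\tau^2),\\
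Q_k(h)\defeq\norm{hW_k}_\infty^2+\tau v_k(h)^2,
\end{gathered}
\end{equation}
where $A_k$ is affine in $h$, with coefficients that are affine in $\tau$.

Next we eliminate $h$. For a large constant $c_0$, let $\set S_\tau$ be the convex set of all $(u,r,r')\in\mathbb R^{3K}$ for which some $h\in H$ satisfies
\begin{equation}\label{eq:system}
u_k\leq A_k(h)+c_0\tau^2,\qquad\norm{hW_k}_\infty\leq r_k+c_0\tau,\qquad\abs{v_k(h)}\leq r'_k+c_0\tau\qquad\forall k.
\end{equation}
The input~\eqref{eq:trial} with $\sigma=0$ has $h=O(\tau)$ and all scores at least $-O(\tau^2)$, so $0\in\set S_\tau$. The system~\eqref{eq:system}, together with $h\in H$, consists of finitely many linear inequalities with coefficients polynomial in $\tau$. A polynomial has constant sign for small $\tau>0$, so Fourier--Motzkin elimination runs in the same way for all such $\tau$. It describes $\set S_\tau$ by a fixed finite list of inequalities
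\begin{equation}\label{eq:FM}
\sum_kf_k(\tau)u_k\leq g_0(\tau)+\sum_j\big(g_j(\tau)r_j+g'_j(\tau)r'_j\big)
\end{equation}
with polynomial coefficients. The polynomials $f_k,g_j,g'_j$ are nonnegative for small $\tau$, because elimination only forms nonnegative combinations. So is $g_0$, because $0\in\set S_\tau$.

Write $z_+=\max(z,0)$. Call $\theta\in[0,\theta^\star]^K$ \emph{admissible} if, for some constant $\chi>0$ and all small $\tau$, the set $\set S_\tau$ contains the point
\begin{equation}\label{eq:point}
u_k=\chi\tau^{\theta_k},\qquad r_k=\tau^{\theta_k/2},\qquad r'_k=\tau^{(\theta_k-1)_+/2}.
\end{equation}
Let $\ord$ denote the order of vanishing at $\tau=0$, with $\ord0=\infty$. There is no cancellation on either side of~\eqref{eq:FM}. So $\theta$ is admissible if and only if, for every inequality in the list and every $k$ with $f_k\neq0$,
\begin{equation}\label{eq:tropical}
\ord f_k+\theta_k\geq\min\Big\{\ord g_0,\ \min_j\big(\ord g_j+\tfrac{\theta_j}2\big),\ \min_j\big(\ord g'_j+\tfrac{(\theta_j-1)_+}2\big)\Big\}.
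\end{equation}
In particular, the admissible set is compact. It has two further properties.

\emph{It is nonempty.} Take $h=p(\tau)-p^\star$ and $u_k=A_k(h)+c_0\tau^2$. By~\eqref{eq:model}, $u_k\geq s(\tau)+c_1Q_k(h)$. Being bounded and subanalytic, $u_k$ is therefore $\asymp\tau^{\theta_k}$ for some $\theta_k\in[0,\theta^\star]$. It follows that $\norm{hW_k}_\infty=O(\tau^{\theta_k/2})$ and, since $v_k(h)$ is bounded, that $v_k(h)=O(\tau^{(\theta_k-1)_+/2})$. Scale the resulting point of $\set S_\tau$ by a small constant, then decrease $u$ and increase $r,r'$. This gives~\eqref{eq:point}.

\emph{Every admissible $\theta$ has $\max_k\theta_k=\theta^\star$.} Scale~\eqref{eq:point} by a constant $\rho\in(0,1)$ and take a corresponding $h$. Then $Q_k(h)\leq4\rho^2\tau^{\theta_k}+O(\tau^2)$, so~\eqref{eq:model} gives $\Sigma_k\geq(\rho\chi-4c_2\rho^2)\tau^{\theta_k}-O(\tau^2)$. For small $\rho$ we obtain $s(\tau)\gtrsim\tau^{\max_k\theta_k}$, which forces $\max_k\theta_k\geq\theta^\star$.

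Finally, choose an admissible $\theta$ with the least sum of coordinates, and put
\begin{equation}
E\defeq\{0\}\cup\{\theta_j/2\mid1\leq j\leq K\}\cup\{(\theta_j-1)_+/2\mid1\leq j\leq K\}.
\end{equation}
Lowering $\theta_k$ never increases a right side of~\eqref{eq:tropical}. By minimality, either $\theta_k=0$ or some condition with $\theta_k$ on its left side is an equality. In both cases $\theta_k\in E+\mathbb Z$. Twice any element of $E$ is congruent modulo $1$ to $0$ or to some $\theta_k$, so $T(E)\subset E$. Since $\max E=\theta^\star/2=1-\beta$, the orbit of $1-\beta$ stays in $[0,1-\beta]$. Equivalently, the orbit of $\beta$ avoids $(0,\beta)$.
\end{proof}

%***********************************************************
\section{Channels with unused outputs}\label{sec:zeros}
It remains to show that~\eqref{eq:decay} with $L(t)=\log(1/t)$, and both sides of~\eqref{eq:general}, are sharp. Both examples have an output $\ast$ that is never seen at capacity. They use the following noise distributions on $\mathbb Z_8$, padded with zeros:
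\begin{equation}
N^-=(\tfrac14,\tfrac14,\tfrac14,\tfrac14),\qquad N=(\tfrac12,\tfrac18,\tfrac18,\tfrac18,\tfrac18),\qquad N^+=(\tfrac12,\tfrac14,\tfrac1{16},\tfrac1{16},\tfrac1{16},\tfrac1{16}).
\end{equation}
Each has entropy $2\log2$. The variances of their log-probabilities are $0$, $\log^22$ and $\frac32\log^22$, respectively. We write $h_2$ for the binary entropy.

\begin{proof}[Proof of sharpness of~\eqref{eq:decay} and of the right side of~\eqref{eq:general}]
The inputs are pairs $(a,g)\in\{\circ,1,\dots,K\}\times\mathbb Z_8$, and the outputs are $(\{0,1\}\times\mathbb Z_8)\cup\{\ast\}$. State $k$ acts as follows.
\begin{enumerate}
\item If $a=k-1\geq1$, the output is $\ast$.
\item If $a=k$, the output is the bit $0$ and a uniform element of $\mathbb Z_8$.
\item Otherwise the output is a uniform bit and $g+Z$, with $Z\sim N$ independent of the bit. The one exception is $(k,a)=(1,K)$, where $Z\sim N^-$ if $\eps<1/2$ and $Z\sim N^+$ if $\eps>1/2$.
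\end{enumerate}
Let $\xi_k=\Pr[a=k]$ and $\xi_0=0$. All rows in 2) and 3) have entropy $3\log2$, so
\begin{equation}\label{eq:logchain}
I_k\leq h_2(\xi_{k-1})+(1-\xi_{k-1})\,h_2\Big(\frac12+\frac{\xi_k}{2(1-\xi_{k-1})}\Big),
\end{equation}
with equality when $g$ is uniform and independent of $a$. Thus $C=\log2$, and induction on $k$ shows that $\xi=0$ on $\Pi$. There every output distribution is uniform on $\{0,1\}\times\mathbb Z_8$, and $V_k=\log^22$. Only state $1$ is smooth, so $B=\Phi^{-1}(\eps)\log2$.

Take $g$ uniform and independent of $a$, with $\xi_K=t$ and $\xi_{k-1}=\xi_k^2/L(t)$ for $k\geq2$. Then $\xi_1^2=\phi(t)$. For $k\geq2$ and small $t$ we have $\xi_{k-1}\leq t^2$, so $h_2(\xi_{k-1})\geq2L(t)\xi_{k-1}=2\xi_k^2$. Using $h_2(\frac12+\frac u2)\geq\log2-u^2$ in~\eqref{eq:logchain}, we obtain
\begin{equation}
I_1\geq C-\phi(t),\qquad I_k\geq C+\tfrac12\xi_k^2\geq C+\tfrac12L(t)\sqrt{\phi(t)}\quad(k\geq2).
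\end{equation}
This input is at distance $\gtrsim t$ from $\Pi$, so~\eqref{eq:decay} is sharp.

Since $\xi_1=o(t)$, equation~\eqref{eq:linearV} and the choice of $N^\pm$ give $b_1\geq B+ct$ with $c>0$. Put $t=\rho t_*$, with $t_*$ from~\eqref{eq:upper}. Then $\phi(t)\asymp\rho^{2^K-1}\tau t$, so a small constant $\rho$ gives $\Sigma_1\gtrsim\tau t_*$. The other scores exceed $\tau$, because $\sqrt{\phi(t)}\asymp\sqrt{\tau t_*}\gg\tau$. Hence $s(\tau)\gtrsim\tau t_*$, and $R_n\asymp(n\log^2n)^{\beta_K}$.
\end{proof}

\begin{proof}[Proof of sharpness of the left side of~\eqref{eq:general}]
Two states suffice, since states may be repeated. The inputs are $\mathbb Z_8\cup\{\bullet\}$. On $\mathbb Z_8$, one state adds the noise $N$ and the other adds $N^+$. The input $\bullet$ produces a uniform element of $\mathbb Z_8$ in state $1$ and the output $\ast$ in state $2$. With $\xi=p(\bullet)$ and $q$ uniform on $\mathbb Z_8$,
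\begin{equation}
I_1=(1-\xi)\log2-D(pW_1\Vert q),\qquad I_2\leq h_2(\xi)+(1-\xi)\log2.
\end{equation}
So $C=\log2$, and on $\Pi$ we have $\xi=0$ and both output distributions equal to $q$. There the variances are $\log^22$ and $\frac32\log^22$, and $b_1,b_2$ take constant values $b_1^\star,b_2^\star$. Assign the two noises so that $b_2^\star<b_1^\star$. State $2$ is not smooth on $\Pi$, so $B=b_1^\star$ by~\eqref{eq:Lambda}.

Let $p$ attain $s(\tau)$. Since $\Sigma_2(p)\geq s(\tau)\geq-o(\tau)$ and $b_2(p)\to b_2^\star$, we get $h_2(\xi)\geq(b_1^\star-b_2^\star-o(1))\tau$. Hence $\xi\gtrsim\tau/\log(1/\tau)$. On the other hand,~\eqref{eq:linearV} and Pinsker's inequality give
\begin{equation}
s(\tau)\leq\Sigma_1(p)=-\xi\log2-D(pW_1\Vert q)+O(\tau\xi+\tau\norm{pW_1-q})\leq-\xi/2+O(\tau^2).
\end{equation}
By Lemma~\ref{lem:coding} and~\eqref{eq:general}, $-R_n\asymp\sqrt n/\log n$.
\end{proof}

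%***********************************************************
\begin{thebibliography}{99}
\bibitem{bbt} D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacity of a class of channels,'' \emph{Ann. Math. Statist.}, vol.~30, 1959.
\bibitem{strassen} V.~Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Inf. Theory}, 1962.
\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.
\bibitem{ct} M.~X. Cao and M.~Tomamichel, ``Comments on `Channel coding rate in the finite blocklength regime': On the quadratic decaying property of the information rate function,'' arXiv:2208.12945.
\bibitem{bs} J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{urbanski} M.~Urba\'nski, ``On Hausdorff dimension of invariant sets for expanding maps of a circle,'' \emph{Ergodic Theory Dynam. Systems}, vol.~6, 1986.
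\bibitem{compound} Y.~Polyanskiy, ``On dispersion of compound DMCs,'' in \emph{Proc. 51st Allerton Conf. Communication, Control, and Computing}, 2013.
\bibitem{nc} B.~Nakibo\u{g}lu and H.-C. Cheng, ``The mutual information in the vicinity of capacity-achieving input distributions,'' arXiv:2304.14219.
\bibitem{sf} Z.~Song and K.~Fang, ``Second-order classical capacity of several classes of quantum channels,'' arXiv:2612.05246.
\bibitem{wp} T.~Wang and J.-S. Pang, ``Global error bounds for convex quadratic inequality systems,'' \emph{Optimization}, vol.~31, 1994.
\bibitem{sturm} J.~F. Sturm, ``Error bounds for linear matrix inequalities,'' \emph{SIAM J. Optim.}, vol.~10, no.~4, 2000.
\bibitem{hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
\bibitem{vdd} L.~van~den Dries, ``A generalization of the Tarski--Seidenberg theorem, and some nondefinability results,'' \emph{Bull. Amer. Math. Soc.}, vol.~15, no.~2, 1986.
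\end{thebibliography}
\end{document}
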